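\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algo}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\VI}{VI}

\title{A short convergence proof for inertial extragradient algorithms
for variational inequalities and fixed point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tan, Fan and Qin gave strong convergence theorems for four inertial
extragradient algorithms that seek the minimum-norm common solution of a
monotone variational inequality and a demicontractive fixed point problem. We
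give one short, self-contained proof for all four algorithms. A single
inequality shows that each step either contracts the distance to the solution
or ends close to the solution. The proof needs no preliminary bound on the
iterates and no auxiliary lemma on real sequences. An example shows that a
borderline parameter choice for the two modified algorithms has to be excluded.

\medskip\noindent\textbf{Keywords} Variational inequality $\cdot$
Demicontractive mapping $\cdot$ Extragradient method $\cdot$ Inertial method
$\cdot$ Minimum-norm solution
\end{abstract}

\section{Introduction}

Let $H$ be a real Hilbert space, let $C\subset H$ be nonempty, closed and
convex, and let $A:H\to H$ be monotone and $L$-Lipschitz continuous. The
associated variational inequality problem asks us to
\begin{equation*}
\text{find } p\in C \text{ with } \langle Ap,x-p\rangle\ge 0
\text{ for every } x\in C. \tag{VIP}
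\end{equation*}
Its solutions form the set $\VI(C,A)$. Korpelevich's extragradient
method~\cite{Kor} applies the metric projection $P_C$ twice per step.
Tseng~\cite{Tseng} replaced the second projection by an explicit correction,
and Censor, Gibali and Reich~\cite{CGR} replaced it by a projection onto a
half-space.

One may require in addition that $p$ lie in the fixed point set $\Fix(T)$ of a
mapping $T:H\to H$, that is,
\[
p\in\Omega:=\Fix(T)\cap\VI(C,A).
\]
Kraikaew and Saejung~\cite{KS} obtained a strongly convergent Halpern-type
method for quasi-nonexpansive $T$. For demicontractive $T$, Thong and
Hieu~\cite{TH1} studied the scheme
\begin{equation*}\label{MSEGM}
\left\{\begin{aligned}
&y^k=P_C(x^k-\gamma Ax^k),\\
&H_k=\{x\in H\mid\langle x^k-\gamma Ax^k-y^k,x-y^k\rangle\le0\},\\
&z^k=P_{H_k}(x^k-\gamma Ay^k),\\
&x^{k+1}=(1-\theta_k-\eta_k)z^k+\eta_kTz^k,
\end{aligned}\right.\tag{MSEGM}
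\end{equation*}
with $0<\gamma<1/L$, as well as a version with a modified last line. Tan, Fan
and Qin~\cite{TFQ} equipped both versions with an inertial term and the adaptive
step size used in~\cite{TH2}, and also allowed Tseng's correction in place of
$P_{H_k}$. Their main result \cite[Theorem~3.1]{TFQ} says that the inertial form
of \eqref{MSEGM} converges in norm to the point $u$ of $\Omega$ nearest to the
origin. Their Theorems~3.2--3.4 concern the other three algorithms.

The proof in~\cite{TFQ} follows a common pattern. One bounds the iterates,
derives a first recursion to control the residuals and a second one to control
the error, and combines them through the lemmas of Xu~\cite{Xu} and
Maing\'e~\cite{Mainge} on real sequences. The most economical version of this
pattern that we know uses the lemma of Saejung and Yotkaew~\cite{SY}, which
merges those two lemmas; Tan, Liu and Qin~\cite{TLQ} argue in this way for
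closely related algorithms. The bound and the two recursions remain, and the
case analysis moves into the quoted lemma. For general convergence theorems of
this type, see Saejung and Wongchan~\cite{SW} and, in $\mathbb R^n$, the recent
work of Barros et al.~\cite{BBGS}, which again uses boundedness and a lemma on
real sequences.

Here we take a more direct route. Let $s^k$ be the inertial point and $r_k$ the
sum of the squared residuals of the two problems. We show that, for some $c>0$
and all large $k$,
\[
\|x^{k+1}-u\|^2\le(1-\theta_k)\|s^k-u\|^2
+\theta_k\big(\|u\|^2-\|x^{k+1}\|^2\big)-(1-\theta_k)c\,r_k .
\]
If a step fails to contract the squared distance to $u$ by the factor
$1-\theta_k$, then $r_k=O(\theta_k)$ and $\|x^{k+1}\|\le\|u\|$. The new iterate
is then an approximate solution whose norm does not exceed that of the
minimum-norm solution, and this forces it to be close to $u$. Convergence
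follows at once.

Several ingredients have earlier sources. Singling out the indices at which the
error fails to decrease is Maing\'e's idea~\cite{Mainge}. Estimates containing
$\|u\|^2-\|x\|^2$ are familiar in Tikhonov regularization: see Cominetti,
Peypouquet and Sorin~\cite{CPS}, May~\cite{May}, and Attouch and
L\'aszl\'o~\cite{AL}, who distinguish iterates inside and outside the ball of
radius $\|u\|$. Our joint treatment of the two extragradient steps is the
hybrid proximal extragradient computation of Solodov and Svaiter~\cite{SS}; see
also~\cite{Sv}. The closing lines of the proof adapt the usual
$\varepsilon$-argument behind Xu's lemma. What we add is the above splitting of
the steps. It confines the compactness argument to indices at which boundedness
is automatic, so that one inequality suffices.

Section~\ref{sec2} collects elementary facts. Section~\ref{sec3} contains the
algorithms and the convergence proof. Section~\ref{sec4} treats the borderline
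parameter choice, and Section~\ref{sec5} compares the proof with the earlier
ones.

\section{Preliminaries}\label{sec2}

We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence.
Only the following textbook facts are taken for granted.
\begin{itemize}
\item Bounded sequences in $H$ have weakly convergent subsequences, and closed
convex sets are weakly closed.
\item For $x,y\in H$ and $\theta\in\mathbb R$,
\begin{equation}\label{id}
\|\theta x+(1-\theta)y\|^2
=\theta\|x\|^2+(1-\theta)\|y\|^2-\theta(1-\theta)\|x-y\|^2 .
\end{equation}
\item The projection onto a nonempty closed convex set $D$ is nonexpansive, and
\begin{equation}\label{proj}
\langle x-P_Dx,\,y-P_Dx\rangle\le0,\quad\forall x\in H,\ y\in D.
\end{equation}
\item If $D=\{x\in H\mid\langle v,x-y\rangle\le0\}$, then $P_D(y+v)=y$, and
$x-P_Dx$ is a nonnegative multiple of $v$ for every $x\in H$. This includes the
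case $v=0$, $D=H$.
\end{itemize}

\begin{definition}
Let $A,T:H\to H$, with $\Fix(T)\neq\emptyset$, and let $0\le\lambda<1$.
\begin{itemize}
\item $A$ is \emph{monotone} if $\langle Ax-Ay,x-y\rangle\ge0$ for all
$x,y\in H$.
\item $T$ is \emph{$\lambda$-demicontractive} if
$\|Tx-p\|^2\le\|x-p\|^2+\lambda\|x-Tx\|^2$ for all $x\in H$ and $p\in\Fix(T)$.
After expansion of the left side, this reads
\begin{equation}\label{demi}
2\langle x-Tx,\,x-p\rangle\ge(1-\lambda)\|x-Tx\|^2 .
\end{equation}
\item $I-T$ is \emph{demiclosed at zero} if $z^k\rightharpoonup q$ and
$z^k-Tz^k\to0$ together imply $Tq=q$.
\end{itemize}
\end{definition}

The next lemma is classical; part (i) goes back to Minty~\cite{Minty}.

\begin{lemma}\label{lem:set}
Let $A$ be monotone and continuous, and let $T$ be $\lambda$-demicontractive.
\begin{itemize}
\item[\textup{(i)}] A point $p\in C$ lies in $\VI(C,A)$ if and only if
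$\langle Ax,x-p\rangle\ge0$ for all $x\in C$.
\item[\textup{(ii)}] The set $\Omega$ is closed and convex.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Monotonicity gives necessity. For sufficiency, replace $x$ by $p+t(x-p)$,
divide by $t$ and let $t\downarrow0$.

(ii) A point $p$ is fixed by $T$ if and only if \eqref{demi} holds for all
$x\in H$; for sufficiency take $x=p$. These inequalities, like those in (i), are
affine and continuous in $p$.
\end{proof}

\section{Main results}\label{sec3}

We work under the following conditions.
\begin{itemize}
\item[(C1)] $A:H\to H$ is monotone and has a Lipschitz constant $L>0$.
\item[(C2)] $T:H\to H$ is $\lambda$-demicontractive, and $I-T$ is demiclosed at
zero.
\item[(C3)] $\Omega\ne\emptyset$.
\item[(C4)] $\theta_k\in(0,1)$, $\theta_k\to0$, $\sum_k\theta_k=\infty$,
$\zeta_k>0$, $\zeta_k/\theta_k\to0$, and $0<a\le\eta_k\le b<1-\lambda$ for some
constants $a,b$.
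\end{itemize}
These are the conditions of~\cite{TFQ}, except that the last requirement there
is $\eta_k\in(a,b)\subset(0,(1-\lambda)(1-\theta_k))$ with $a>0$. That
requirement forces $b<1-\lambda$, so it implies ours.

By Lemma~\ref{lem:set}, $\Omega$ has a unique element of least norm,
$u=P_\Omega0$, and \eqref{proj} gives
\begin{equation}\label{min}
\langle u,u-q\rangle\le0,\quad\forall q\in\Omega .
\end{equation}

\subsection{The inertial Mann-type extragradient algorithms}

Options (S) and (T) below are Algorithms~3.1 and~3.2 of~\cite{TFQ},
respectively.

\begin{algo}\label{alg1}\mbox{}

\noindent\textbf{Initialization:} Choose $\delta>0$, $\gamma_1>0$,
$\phi\in(0,1)$ and $x^0,x^1\in H$.

\noindent\textbf{Iterative steps:} For $k\ge1$ do the following, reading any
quotient with zero denominator as $+\infty$.

\smallskip\noindent\textbf{Step 1.} Put $s^k=x^k+\delta_k(x^k-x^{k-1})$, where
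$\delta_k=\min\{\delta,\ \zeta_k/\|x^k-x^{k-1}\|\}$.

\smallskip\noindent\textbf{Step 2.} Put $y^k=P_C(s^k-\gamma_kAs^k)$ and
$v^k=s^k-\gamma_kAs^k-y^k$.

\smallskip\noindent\textbf{Step 3.} Define $z^k$ by one of the formulas
\begin{align*}
z^k&=P_{H_k}(s^k-\gamma_kAy^k),\qquad
H_k=\{x\in H\mid\langle v^k,x-y^k\rangle\le0\},\tag{S}\\
z^k&=y^k-\gamma_k(Ay^k-As^k).\tag{T}
\end{align*}

\noindent\textbf{Step 4.} Put
\[
x^{k+1}=(1-\theta_k-\eta_k)z^k+\eta_kTz^k,\qquad
\gamma_{k+1}=\min\Big\{\gamma_k,\ \frac{\phi\|s^k-y^k\|}{\|As^k-Ay^k\|}\Big\}.
\]
\end{algo}

\begin{remark}\label{rem:inertia}
Step~1 gives $\|s^k-x^k\|\le\zeta_k$. We use no other property of the inertial
term.
\end{remark}

Fix $\mu\in(\phi,1)$. We first record the standard property of the step size,
and then treat (S) and (T) together.

\begin{lemma}\label{lem:step}
Under \textup{(C1)}, $\gamma_k$ tends to a limit $\gamma>0$, and
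$\gamma_k\|As^k-Ay^k\|\le\mu\|s^k-y^k\|$ for all large $k$.
\end{lemma}

\begin{proof}
The quotient in Step~4 is at least $\phi/L$, so the nonincreasing sequence
$\{\gamma_k\}$ is bounded below by $\min\{\gamma_1,\phi/L\}>0$. Hence
$\gamma_k/\gamma_{k+1}\to1$, while
$\gamma_{k+1}\|As^k-Ay^k\|\le\phi\|s^k-y^k\|$ by Step~4.
\end{proof}

\begin{lemma}\label{lem:eg}
Under \textup{(C1)}, with either option and for all large $k$,
\begin{align}
\|z^k-y^k\|&\le\mu\|s^k-y^k\|,\label{ega}\\
\langle s^k-z^k,y^k-x\rangle&\ge\gamma_k\langle Ax,y^k-x\rangle,
&&\forall x\in C,\label{egb}\\
\|z^k-p\|^2&\le\|s^k-p\|^2-(1-\mu^2)\|s^k-y^k\|^2,
&&\forall p\in\VI(C,A).\label{egc}
\end{align}
\end{lemma}

\begin{proof}
Both options satisfy
\[
\|z^k-y^k\|\le\gamma_k\|As^k-Ay^k\|\quad\text{and}\quad
s^k-z^k=\gamma_kAy^k+\tau_kv^k\ \text{ for some }\tau_k\ge0 .
\]
For (T) this is immediate, with $\tau_k=1$. For (S), the first relation holds
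because $y^k=P_{H_k}(s^k-\gamma_kAs^k)$ and $P_{H_k}$ is nonexpansive, and the
second because $P_{H_k}$ subtracts a nonnegative multiple of $v^k$.

The first relation and Lemma~\ref{lem:step} give \eqref{ega}. The second gives
\eqref{egb}, since $\langle v^k,y^k-x\rangle\ge0$ by \eqref{proj} and
$\langle Ay^k,y^k-x\rangle\ge\langle Ax,y^k-x\rangle$. Finally, expanding
around $y^k$,
\[
\|s^k-p\|^2-\|z^k-p\|^2
=\|s^k-y^k\|^2-\|z^k-y^k\|^2+2\langle s^k-z^k,y^k-p\rangle .
\]
By \eqref{egb}, the inner product is at least
$\gamma_k\langle Ap,y^k-p\rangle\ge0$. Now \eqref{ega} yields \eqref{egc}.
\end{proof}

\begin{theorem}[{\cite[Theorems 3.1 and 3.2]{TFQ}}]\label{thm1}
Under \textup{(C1)--(C4)}, the iterates $x^k$ of Algorithm~\ref{alg1}, with
either option, converge in norm to the minimum-norm element $u$ of $\Omega$.
\end{theorem}

\begin{proof}
Put $r_k=\|s^k-y^k\|^2+\|z^k-Tz^k\|^2$, and write Step~4 as
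\[
x^{k+1}=(1-\theta_k)t^k,\qquad t^k=z^k+\beta_k(Tz^k-z^k),\qquad
\beta_k=\frac{\eta_k}{1-\theta_k}.
\]

\noindent\textbf{Claim 1.} \emph{There are $c>0$ and $k_0$ such that, for
$k\ge k_0$,}
\begin{equation}\label{key}
\|x^{k+1}-u\|^2\le(1-\theta_k)\|s^k-u\|^2
+\theta_k\big(\|u\|^2-\|x^{k+1}\|^2\big)-(1-\theta_k)c\,r_k .
\end{equation}
Expanding the square and using \eqref{demi}, we get
\begin{equation}\label{avg}
\|t^k-u\|^2\le\|z^k-u\|^2-\beta_k(1-\lambda-\beta_k)\|z^k-Tz^k\|^2 .
\end{equation}
Since $\beta_k\ge a$ and $\limsup\beta_k\le b<1-\lambda$, this and \eqref{egc}
give $\|t^k-u\|^2\le\|s^k-u\|^2-c\,r_k$ for some $c>0$ and all large $k$. By
\eqref{id}, applied to $-u$ and $t^k-u$,
\[
\|x^{k+1}-u\|^2=(1-\theta_k)\|t^k-u\|^2
+\theta_k\big(\|u\|^2-(1-\theta_k)\|t^k\|^2\big).
\]
As $(1-\theta_k)\|t^k\|^2\ge\|x^{k+1}\|^2$, the claim follows.

\medskip
Consider the set of steps that fail to contract,
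\[
K=\big\{k\ge k_0\ \big|\ \|x^{k+1}-u\|^2>(1-\theta_k)\|s^k-u\|^2\big\}.
\]

\noindent\textbf{Claim 2.} \emph{For each $\varepsilon>0$, only finitely many
$k\in K$ satisfy $\|x^{k+1}-u\|>\varepsilon$.}

By \eqref{key},
\begin{equation}\label{onK}
\|x^{k+1}\|\le\|u\|\quad\text{and}\quad
c\,r_k\le\frac{\theta_k}{1-\theta_k}\|u\|^2,\qquad\forall k\in K.
\end{equation}
If the claim fails, we can therefore choose infinitely many $k\in K$ with
$\|x^{k+1}-u\|>\varepsilon$ along which $x^{k+1}$ converges weakly to some $q$.
Take all limits along these indices. Then $r_k\to0$, so $z^k-Tz^k\to0$,
$t^k-z^k\to0$ and, by \eqref{ega}, $z^k-y^k\to0$ and $s^k-z^k\to0$. Since
$t^k=x^{k+1}/(1-\theta_k)$ is bounded and tends weakly to $q$, the same is true
of $z^k$ and $y^k$. Thus $q\in\Fix(T)$ by (C2), and $q\in C$. Passing to the
limit in \eqref{egb} gives $0\ge\gamma\langle Ax,q-x\rangle$ for all $x\in C$,
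so $q\in\Omega$ by Lemma~\ref{lem:set}(i). But now $\|x^{k+1}\|\le\|u\|$ and
\eqref{min} give the contradiction
\[
\varepsilon^2<\|x^{k+1}-u\|^2\le2\langle u,u-x^{k+1}\rangle
\longrightarrow2\langle u,u-q\rangle\le0 .
\]

\noindent\textbf{Claim 3.} \emph{$x^k\to u$.}

Fix $\varepsilon>0$, put $e_k=\max\{\|x^k-u\|-\varepsilon,\,0\}$, and let $k$ be
large. If $k\in K$, then $e_{k+1}=0$ by Claim~2. If $k\notin K$, we use
$\sqrt{1-\theta_k}\le1-\theta_k/2$ and
$\|s^k-x^k\|\le\zeta_k\le\varepsilon\theta_k/2$ to get
\[
\|x^{k+1}-u\|\le\Big(1-\frac{\theta_k}{2}\Big)\|x^k-u\|
+\frac{\theta_k}{2}\,\varepsilon .
\]
So $e_{k+1}\le(1-\theta_k/2)e_k$ for all large $k$, and $\sum_k\theta_k=\infty$
forces $e_k\to0$. Thus $\limsup\|x^k-u\|\le\varepsilon$ for every
$\varepsilon>0$.
\end{proof}

\subsection{The modified inertial Mann-type extragradient algorithms}

Algorithms~3.3 and~3.4 of~\cite{TFQ} need only a change of parameters. For them
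we replace (C4) by the following condition.
\begin{itemize}
\item[(C5)] $\theta_k\in(0,1)$, $\theta_k\to1$, $\sum_k(1-\theta_k)=\infty$,
$\zeta_k>0$, $\zeta_k/(1-\theta_k)\to0$, and $0<a\le\eta_k\le b<1-\lambda$ for
some constants $a,b$.
\end{itemize}

\begin{algo}\label{alg2}
Run Algorithm~\ref{alg1}, with option (S) or (T), but in Step~4 put
\[
x^{k+1}=(1-\eta_k)\theta_kz^k+\eta_kTz^k .
\]
\end{algo}

\begin{theorem}[{cf.\ \cite[Theorems 3.3 and 3.4]{TFQ}}]\label{thm2}
Under \textup{(C1)--(C3)} and \textup{(C5)}, the iterates of
Algorithm~\ref{alg2} converge in norm to $u$.
\end{theorem}

\begin{proof}
Let $\alpha_k=(1-\eta_k)(1-\theta_k)$. Then
$(1-\eta_k)\theta_k=1-\alpha_k-\eta_k$, so Algorithm~\ref{alg2} is
Algorithm~\ref{alg1} with $\alpha_k$ in place of $\theta_k$. Since
$(1-b)(1-\theta_k)\le\alpha_k\le1-\theta_k$, condition (C4) holds for
$\{\alpha_k\}$, and Theorem~\ref{thm1} applies.
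\end{proof}

\begin{remark}\label{rem:C5}
In~\cite{TFQ} the last requirement of (C5) is
\[
\eta_k\in\Big(a,\frac{(1-\lambda)\theta_k}{\lambda+\theta_k}\Big)
\subset\Big(a,\frac{1-\lambda}{1+\lambda}\Big)\subset(a,1-\lambda),\qquad a>0.
\]
For $\lambda>0$ this implies ours, with $b=(1-\lambda)/(1+\lambda)$. For
$\lambda=0$ it says only that $a<\eta_k<1$. The next section shows that this is
not enough for convergence.
\end{remark}

\section{An example}\label{sec4}

\begin{example}\label{ex}
Take $H=C=\mathbb R$, $A=0$ and $Tx=-x$. Then (C1)--(C3) hold with $\lambda=0$
and $\Omega=\{0\}$. Let
\[
\theta_k=\frac{k}{k+1},\qquad\zeta_k=\frac1{(k+1)^2},\qquad
\eta_k=1-\frac{\zeta_k}{2},\qquad x^0=x^1=4 .
\]
These parameters satisfy the version of (C5) in Remark~\ref{rem:C5}, with
$a=1/2$. Both options of Algorithm~\ref{alg2} give $z^k=y^k=s^k$, so
\[
|x^{k+1}|=\big(\eta_k-(1-\eta_k)\theta_k\big)|s^k|
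\ge(1-\zeta_k)|s^k|\ge(1-\zeta_k)|x^k|-\zeta_k .
\]
Since $\prod_{j\ge1}(1-\zeta_j)=1/2$ and $\sum_{j\ge1}\zeta_j<1$, induction gives
\[
|x^{k+1}|\ge4\prod_{j=1}^k(1-\zeta_j)-\sum_{j=1}^k\zeta_j\ge1 .
\]
The iterates stay away from the only solution. Hence Theorems~3.3 and~3.4
of~\cite{TFQ} need a further hypothesis when $\lambda=0$, and by
Theorem~\ref{thm2} it suffices that $\sup_k\eta_k<1$. Theorems~3.1 and~3.2
of~\cite{TFQ} are not affected.
\end{example}

\section{Final remarks}\label{sec5}

We have proved the main theorem of~\cite{TFQ} and its Tseng counterpart at full
strength, and have deduced the results on the modified algorithms, with the
correction that Example~\ref{ex} calls for when $\lambda=0$.
Table~\ref{tab} compares the proof with the original one and with the streamlined
argument that~\cite{TLQ} gives for its own algorithms.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the three proofs}\label{tab}
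\medskip
\begin{tabular}{llll}
\toprule
 & \cite{TFQ} & \cite{TLQ} & This paper\\
\midrule
Prior bound on $\{x^k\}$ & needed & needed & not needed\\
Recursions for $\|x^{k+1}-u\|^2$ & two & two & one\\
Estimate of $x^{k+1}-x^k$ & needed & needed & not needed\\
Lemmas on real sequences & Xu, Maing\'e & Saejung--Yotkaew & none\\
Extragradient lemmas & two, quoted & two, quoted & one, proved\\
Weak limits solve (VIP) & quoted & quoted & limit in \eqref{egb}\\
\bottomrule
\end{tabular}
\end{table}

The earlier proofs use the prior bound to extract weak limits and to absorb the
cross terms produced by the anchoring and by the inertia. Here weak limits are
taken only along $K$, where \eqref{onK} supplies the bound. The anchoring is
handled by the exact identity \eqref{id}. The inertia enters only in Claim~3,
after square roots have been taken, where the triangle inequality is enough.

\end{document}
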